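\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dem}{\pi^{E}}
\newcommand{\bc}{\pi^{\mathtt{BC}}}
\newcommand{\out}{\pi^{\mathtt{MRE}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Minimax Optimal Replay Estimation without Margins or Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online imitation learning, a learner uses $N$ demonstrations and a simulator to match an expert over a horizon $H$. Swamy et al.\ (2022) showed that replaying a cloned policy can lower the imitation gap to order $H^{3/2}/N$. They assumed a Lipschitz parameterization, a margin condition and a parameter estimation oracle, and asked whether small classification error would suffice. We show that it does not suffice for their estimator, whichever membership oracle is used, and that it does suffice for a corrected estimator. The correction uses only polynomially many rollouts of the cloned policy from the initial distribution. It needs no resets, transition model or value function class. For deterministic experts in a class of log-size $D$ and rewards in a class of log-size $L$, the gap after moment matching is $O(H\sqrt{DL}/N)$. We also determine, up to absolute constants, the minimax error of estimating the expert's moments from $N$ demonstrations and $M$ episodes. For sufficiently large $L\le D\le N$ and $M\ge N\log(e+N)$, it is
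\[
\min\left\{\sqrt{\frac LN},\ \ \frac{\sqrt{DL}}{N}+\sqrt{\frac LM}+\frac{D}{\sqrt{NM\log(e+DN/(LM))}}\right\}.
\]
The last term is the cost of being unable to reset the simulator. Our upper bound extends to infinite and misspecified classes. In the linear setting of Swamy et al., it removes the density assumption and improves the dependence on the dimension from $d^{5/4}$ to $\sqrt d$.
\end{abstract}

\section{Introduction}

An \emph{online} imitation learner has two sources of data: a few expert trajectories, and a simulator in which it can run episodes. A common way of combining them is \emph{moment matching} \cite{abbeel,ho,swamy21}. The learner forms an estimate $\widehat E(f)$ of the expert's mean of each candidate reward $f\in\cF$, and solves
\begin{equation}\label{eq:mm}
\min_\pi\ \sup_{f\in\cF}\ \big|\E_\pi f-\widehat E(f)\big|.
\end{equation}
The quality of the solution is limited by that of $\widehat E$. With $N$ demonstrations of length $H$, the sample mean gives an imitation gap of order $H/\sqrt N$. Behavior cloning (\texttt{BC}) with one classifier per step gives $H^2/N$.

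Swamy et al.\ \cite{swamy22}, building on the tabular algorithm of Rajaraman et al.\ \cite{raj20}, improved on both with \emph{replay estimation} (\texttt{RE}). It uses rollouts of the cloned policy in place of demonstrations wherever a \emph{membership oracle} trusts the clone. Their rate $H^{3/2}/N$ rests on an oracle that never trusts a wrong action. To build one, they assume a Lipschitz class, a margin condition, and the ability to recover the expert's parameter. They leave open whether a bound on the clone's generalization error can replace these assumptions. This leads to the question: \emph{can replays help when we know that the clone rarely errs, but cannot tell where?}

We show that they can. Each error of the clone spoils one replay. Held-out demonstrations are a sample of the places where errors occur, so we can subtract the spoiled replays if we can predict their moments. The main idea is that \textbf{\emph{this prediction only has to be right on average over the places where a candidate expert first departs from the clone, and such a predictor can be learned from replays alone.}} We make three contributions.
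\begin{enumerate}
\item We introduce \emph{multiaccurate replay estimation} (\texttt{MRE}), which has the same access to the environment as \texttt{RE}. We bound its error for any deterministic clone, any membership oracle, any expert and any finite number of replays (Theorem~\ref{thm:main}). This bound contains the meta theorem of \cite{swamy22}. The change of estimator is necessary (Theorem~\ref{thm:re}).
\item We prove matching lower bounds, which determine the minimax trade-off between demonstrations and episodes for estimating expert moments (Theorem~\ref{thm:minimax}). The trade-off is polynomially worse than with resets.
\item We reduce imitation to offline classification in terms of generalization error alone (Corollary~\ref{cor:class}). This gives the rate $\widetilde O(H^{3/2}/N)$ for all per-step classes of bounded Natarajan dimension, using $2N^2$ replays (Corollary~\ref{cor:growth}).
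\end{enumerate}
As in \cite{swamy22}, our bounds on the imitation gap assume a solver for \eqref{eq:mm}. Section~\ref{sec:impl} shows that a black-box reinforcement learning algorithm is enough. We describe the estimator informally before stating its guarantees.

\section{The Multiaccurate Replay Estimator}\label{sec:idea}

We start with an example in which no membership oracle is useful.

\textbf{Suboptimality of Membership Oracles.} Suppose that at each step the state is uniform on $2N$ points. The expert continues at all of them except one secret point, where it stops. The secret changes at every step. For about half of the steps or more, the secret does not appear in the demonstrations, and it could be any of at least $N$ unvisited points. An oracle that distrusts these points discards nearly every replay, which leaves the sample mean. An oracle that trusts them inherits the bias of the clone. Yet the clone errs with probability at most $1/(2N)$ per step.

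\textbf{Correcting with Resets.} Let $\Phi(\tau)$ be the vector of moments of a trajectory $\tau$. Run the expert $\dem$ and the clone $\bc$ with shared randomness. They have the same history $h_T$ at the first time $T$ at which their actions differ. Therefore
\begin{equation}\label{eq:dr}
\E_{\dem}\Phi=\E_{\bc}\Phi+\E_{\dem}\big[\one\{T<\infty\}\,(\Phi-v(h_T))\big],
\qquad v(h)=\E_{\bc}[\Phi\mid h].
\end{equation}
This is an instance of doubly robust estimation \cite{robins,jiang}. The correction vanishes on most demonstrations, so it has small variance. If we could reset the simulator to a demonstrated state, one rollout from there would be an unbiased substitute for $v(h_T)$.

Resets are a strong form of access \cite{mhammedi}, and \texttt{RE} does not use them. In a large state space, no replay will visit the state in question. Without a model of the dynamics or of the values, $v$ cannot be learned.

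\textbf{Doing without Resets.} Identity \eqref{eq:dr} uses $v$ only through one average. For a candidate expert $\pi$, let $T_\pi$ be the first time at which $\pi$ would depart from the clone. We can read $T_\pi$ off a replay without running $\pi$. It is enough that
\begin{equation}\label{eq:ma}
\E_{\bc}\big[\one\{T_\pi<\infty\}\,(\Phi-v(h_{T_\pi}))\big]\approx0\qquad\text{for every candidate }\pi .
\end{equation}
A predictor can satisfy \eqref{eq:ma} while being far from the conditional mean at every history.

Condition \eqref{eq:ma} is \emph{multiaccuracy} \cite{hebert}, with stopping times in place of subpopulations. Multiaccurate predictors are known to give valid estimates under an unknown covariate shift from a given class \cite{kim,kern}. We learn ours by adapting the exponential-weights forecasters and the online-to-batch conversion of \cite{gupta,noarov}, with the second-order weights of \cite{cms}. The new step is the reduction of imitation to \eqref{eq:ma}. Each candidate departs at most once per episode, so the resulting bound has no explicit factor of $H$ or of the number of actions.

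\section{Theoretical Analysis}

All proofs for this section are in Appendix~\ref{app}.

\textbf{Notation.} The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The state space is arbitrary and the action set $\cA$ is finite. We make the usual measurability assumptions. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H)$, with histories $h_t=(s_1,a_1,\dots,s_t)$. Policies may depend on the history, and in our upper bounds so may the unknown transitions. The value of $\pi$ is $J(\pi)=\E_\pi\sum_t r_t(s_t,a_t)$, and the rewards are never observed. The demonstrations are split into independent sets $\cD_1$ and $\cD_2$ of size $N$ each.

The learner has a class $\Pi$ of deterministic policies. Let $\cG(n)$ be the largest number of arrays $(\pi(h^j_t))_{j\le n,\,t\le H}$ that $\Pi$ produces on $n$ trajectories. Thus $\cG(n)\le|\Pi|$. The expert may be randomized and need not belong to $\Pi$. We call $\Pi$ \emph{$\eta$-misspecified} if some $\pi^\circ\in\Pi$ satisfies $\Pr_{\dem}(\exists t:a_t\ne\pi^\circ(h_t))\le\eta$.

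\textbf{Reward classes.} We describe the rewards by a map $\Phi$ from trajectories to the unit ball of a finite-dimensional space with norm $|\cdot|$, and by a symmetric, convex, compact subset $\Omega$ of the dual unit ball. We assume that $\frac1H\sum_tr_t(s_t,a_t)=\ip{\omega^*}{\Phi(\tau)}$ for some $\omega^*\in\Omega$. Write
\[
m(\pi)=\E_\pi\Phi,\qquad \|x\|=\max_{\omega\in\Omega}\ip{\omega}{x}\le|x|.
\]

\begin{definition}[Reward complexity]\label{def:kappa}
The reward class has complexity $\kappa\ge1$ if there is a differentiable function $\psi$ with $\psi(0)\le\kappa$ such that, for all $x$ and $y$,
\[
\psi(x)\ge\|x\|,\qquad\nabla\psi(x)\in\Omega,\qquad
\psi(x+y)\le\psi(x)+\ip{\nabla\psi(x)}{y}+\tfrac12|y|^2 .
\]
\end{definition}

Three cases cover the reward classes of \cite{swamy22}.
\begin{itemize}
\item \emph{A finite family $\cF$ of $[-1,1]$-valued functions.} Take $\Phi=(f)_{f\in\cF}$, the $\ell_\infty$ norm, and the $\ell_1$ ball as $\Omega$. By Hoeffding's lemma, $\psi(x)=\log\sum_f(e^{x_f}+e^{-x_f})$ gives $\kappa=\log(3|\cF|)$. An infinite family can be replaced by a uniform cover.
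\item \emph{Linear rewards with features and weights in Euclidean unit balls.} The Hessian of $\psi(x)=\sqrt{1+|x|^2}$ is at most the identity, so $\kappa=1$.
\item \emph{One class $(\Phi_t,\Omega_t,\psi_t,\kappa_t)$ per step.} Take $\Phi=(\Phi_t)_t$, $|x|=\max_t|x_t|$, $\Omega=\frac1H\prod_t\Omega_t$ and $\psi(x)=\frac1H\sum_t\psi_t(x_t)$. Then $\kappa=\frac1H\sum_t\kappa_t$.
\end{itemize}
Throughout, $\delta\in(0,1/7)$ and $\ell=\kappa+\log(1/\delta)$.

\textbf{Behavior cloning.} For a deterministic expert in $\Pi$, cloning has gap $O(H\log(|\Pi|/\delta)/N)$ \cite{foster}. With a separate classifier for each step, $\log|\Pi|$ grows linearly in $H$. The resulting factor $H^2$ is unavoidable offline \cite{raj20}.

\textbf{Moment matching.} Matching the sample mean gives a gap of $O(H\sqrt{\ell/N})$. Adversarial imitation with general function approximation has the same dependence on $N$ \cite{xu24}, and faster rates have been obtained for a regularized formulation \cite{zhou}.

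\textbf{Replay estimation.} The rate $H^{3/2}/N$ is attainable in tabular problems with known \cite{raj20} or unknown \cite{xu23} transitions, and under distributional assumptions in linear problems \cite{raj21b,swamy22}. It cannot be improved in high probability \cite{raj21a}. Given a soft oracle $\cM(s,t)\in[0,1]$ and prefix weights $\mathcal P_t=\prod_{t'\le t}\cM(s_{t'},t')$, the estimator of \cite{swamy22} with unlimited replays is
\[
\widehat E^{\mathtt{RE}}(r)=\E_{\bc}\Big[\frac1H\sum_tr_t\,\mathcal P_t\Big]+\E_{\cD_2}\Big[\frac1H\sum_tr_t\,(1-\mathcal P_t)\Big].
\]
Our first result makes the example of Section~\ref{sec:idea} precise. Without a margin, this estimate can be as inaccurate as the better of cloning and the sample mean.

\begin{theorem}\label{thm:re}
Let $H\ge48$ be even and let $N\ge H$. There are an MDP with two actions, a reward $r$, a class $\Pi$ of linear policies in dimension $3$, and an empirical risk minimizer $\bc$ over $\Pi$ with the following property. For every rule that builds a soft oracle from $\cD_1$ and the MDP, some $\dem\in\Pi$ has
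\[
\Big(\E\big[(H\widehat E^{\mathtt{RE}}(r)-J(\dem))^2\big]\Big)^{1/2}\gtrsim\min\Big\{\frac{H^2}{N},\frac{H}{\sqrt N}\Big\}.
\]
\end{theorem}

\subsection{Multiaccurate Replay Estimation}

Fix a deterministic policy $\bc$ and an oracle $\cM$ from histories to $\{0,1\}$, both trained on $\cD_1$. The trivial oracle $\cM\equiv1$ is allowed. With $\min\emptyset=\infty$, define on any trajectory
\begin{align*}
U&=\min\{t:\cM(h_t)=0\},\\
T&=\min\{t<U:a_t\ne\bc(h_t)\},\\
T_\pi&=\min\{t<U:\pi(h_t)\ne\bc(h_t)\}.
\end{align*}
The history $h_t$ determines whether $T_\pi=t$. A trajectory is \emph{clean} if $T=U=\infty$. We measure the quality of $(\bc,\cM)$ by numbers $0\le\epsilon\le p\le1$ such that
\begin{equation}\label{eq:quality}
\Pr\nolimits_{\dem}(T<\infty)\le\epsilon,\qquad\Pr\nolimits_{\dem}(\text{not clean})\le p .
\end{equation}
A \emph{predictor} is a map $v$ from histories to the unit ball of $|\cdot|$. We use three functions of a trajectory:
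\begin{align*}
Y&=\Phi\,\one\{U=\infty\}&&\text{(the trusted part of a replay)},\\
C_v&=\Phi\,\one\{\text{not clean}\}-v(h_T)\,\one\{T<\infty\}&&\text{(the correction from a demonstration)},\\
R_{\pi,v}&=(Y-v(h_{T_\pi}))\,\one\{T_\pi<\infty\}&&\text{(the residual of a candidate $\pi$)}.
\end{align*}

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Multiaccurate Replay Estimation (\texttt{MRE})}

\textbf{Input:} $\Pi$, $\Phi$, $\psi$, $\bc$, $\cM$, $\cD_2$, and $\epsilon,p,\delta,M$. Put $D=\log\cG(2M)$.
\begin{enumerate}
\item If $pN<\ell$, let $\widehat m$ be the mean of $\Phi$ over $M$ rollouts of $\bc$, and go to the output.
\item Roll out $\bc$ $M$ times. Form $\Pi_0\subseteq\Pi$ by keeping one policy for each distinct vector of departure times $T_\pi$ on these rollouts.
\item Set $\lambda=\frac14\min\{1,\sqrt{(D+\ell)/(\epsilon M)}\}$. Set $S_\pi=0$ and $n_\pi=0$ for all $\pi\in\Pi_0$. For $j=1,\dots,M$:
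\begin{enumerate}
\item Put $w_\pi=\exp(\psi(\lambda S_\pi)-6\lambda^2n_\pi)$. For every history $h_t$, define
\[
g_j(h_t)=\sum_{\pi\in\Pi_0:\ T_\pi=t}w_\pi\nabla\psi(\lambda S_\pi),\qquad
v_j(h_t)\in\argmax_{|z|\le1}\ip{g_j(h_t)}{z}.
\]
\item Draw a new rollout $\tau_j$ of $\bc$. For each $\pi\in\Pi_0$, add $R_{\pi,v_j}(\tau_j)$ to $S_\pi$ and add $\one\{T_\pi(\tau_j)<\infty\}$ to $n_\pi$.
\end{enumerate}
\item With $\bar v=\frac1M\sum_jv_j$, set
$\displaystyle\widehat m=\frac1M\sum_{j=1}^MY(\tau_j)+\frac1N\sum_{\tau\in\cD_2}C_{\bar v}(\tau)$.
\end{enumerate}
\textbf{Output:} $\widehat m$, and a minimizer $\out$ of $\|m(\pi)-\widehat m\|$ over any set of policies that contains $\dem$ (for instance $\Pi$ in the realizable case).
\end{minipage}}
\end{center}

\begin{theorem}[Main theorem]\label{thm:main}
Suppose that \eqref{eq:quality} holds and that $\Pi$ is $\eta$-misspecified. Algorithm 1 computes $\widehat m$ from at most $2M$ rollouts of $\bc$, all started from the initial distribution. With probability at least $1-7\delta$,
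\begin{equation}\label{eq:main}
\frac{J(\dem)-J(\out)}{2H}\ \le\ \|\widehat m-m(\dem)\|\ \lesssim\
\sqrt{\frac{p\,\ell}{N}}+\sqrt{\frac{\ell}{M}}+\min\Big\{\epsilon,\ \sqrt{\frac{\epsilon D}{M}}+\eta\Big\}.
\end{equation}
\end{theorem}

The first two terms are the sampling errors of the demonstrations and of the replays. The third is the cost of trusting wrong actions. For \texttt{RE} this cost can stay of order $\epsilon$ however many replays are drawn. For \texttt{MRE} in a realizable problem, it tends to zero with $D/M$.

\begin{remark}[Soft oracles]
To use a soft oracle, attach an independent uniform variable to each state and trust the state with probability $\cM(s_t,t)$. Up to a lower-order term, the generic bound of \cite{swamy22} for a deterministic clone is $\mathcal L_1+\mathcal L_2$. Here $\mathcal L_1=H\sum_t\E_{\dem}[\cM(s_t,t)\one\{a_t\ne\bc_t(s_t)\}]$, and $\mathcal L_2\gtrsim H(\frac{\ell}{N}\sum_t\E_{\dem}[1-\cM(s_t,t)])^{1/2}$. When $\eta=0$ and $(D+\ell)/M\to0$, Theorem~\ref{thm:main} and a union bound give $O(\sqrt{\mathcal L_1H\ell/N}+\mathcal L_2)$. A bias $\mathcal L_1$ of order $H^2/N$ therefore contributes only $H^{3/2}\sqrt\ell/N$.
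\end{remark}

\subsection{The Minimax Rate}

A \emph{problem} consists of state and action spaces, a horizon, a class $\Pi$ of deterministic policies, and a family $\cF$ of $[-1,1]$-valued functions of the trajectory. An \emph{instance} adds an MDP and an expert $\dem\in\Pi$. An estimator knows the problem. It sees $N$ demonstrations in total and plays $M$ episodes from the initial distribution, choosing its actions in any adaptive way.

The risk of a problem is the infimum of those $\rho$ for which some estimator has $\max_{f\in\cF}|\widehat E(f)-\E_{\dem}f|\le\rho$ with probability at least $3/4$ on every instance. Let $\mathfrak R(N,M,D,L)$ be the supremum of the risk over problems with $\log|\Pi|\le D$ and $\log|\cF|\le L$.

\begin{theorem}\label{thm:minimax}
There is an absolute constant $C_0$ such that, if $C_0\le L\le D\le N$ and $M\ge N\log(e+N)$, then
\[
\mathfrak R(N,M,D,L)\asymp\min\left\{\sqrt{\frac LN},\ \ \frac{\sqrt{DL}}{N}+\sqrt{\frac LM}+\frac{D}{\sqrt{NM\Lambda}}\right\},
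\qquad\Lambda=\log\Big(e+\frac{DN}{LM}\Big).
\]
The sample mean attains the first expression in the minimum, and \texttt{MRE} attains the second. If $\Pi$ is allowed to be $\eta$-misspecified, with $0<\eta\le1/2$, then the worst-case risk is $\gtrsim\min\{\eta,\sqrt{L/N}\}$ for every finite $M$, even when $|\Pi|=1$.
\end{theorem}

In this range, adaptive exploration has no worst-case advantage over replaying one fixed policy. The factor $\Lambda$ is obtained by combining multiaccuracy with a nontrivial membership oracle.

When $D\ll N$, the number of episodes needed to reach the limiting rate $\sqrt{DL}/N$ is of order $N^2/D+ND/L$. With resets, \eqref{eq:dr} and Lemma~\ref{lem:conc} show that $O(N^2/D)$ episodes suffice. For constant $L$ and $D=N^{2/3}$, these budgets are $N^{5/3}$ and $N^{4/3}$. The additional term is a product of two errors, as in the structure-agnostic lower bounds of \cite{bkw}.

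\begin{remark}
The lower bounds also apply to the imitation gap of learners that match an estimate $\widehat m\in[-1,1]^{\cF}$ over all randomized policies. In the hard instances, the moments are the coordinates of the second state. Make that state absorbing, and add one initial action leading to each sign vector. These actions reveal nothing, and they allow every $\widehat m$ to be matched exactly. The largest gap over the rewards $\pm f$, collected at steps $2,\dots,H$, is then $H-1$ times the estimation error.
\end{remark}

\section{General Function Approximation: Reduction to Offline Classification}

In this section $\dem\in\Pi$. The meta theorem of \cite[Section 4]{swamy22} assumes a Lipschitz constant $L_{\rm Lip}$, a margin parameter $\mu$, and a bound $\mathcal E^{\rm par}_t$ on the parameter estimation error at step $t$. Its leading term is
\begin{equation}\label{eq:old}
H^{3/2}\sqrt{\frac{\mu L_{\rm Lip}\log(H\max_t|\cF_t|/\delta)}{N}\cdot\frac{\sum_t\mathcal E^{\rm par}_t}{H}} .
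\end{equation}
Its proof builds an oracle with $\epsilon=0$ and $p\lesssim\mu L_{\rm Lip}\sum_t\mathcal E^{\rm par}_t$. With that oracle and $M\to\infty$, Theorem~\ref{thm:main} recovers \eqref{eq:old}. With the trivial oracle, it needs none of the three assumptions.

\begin{corollary}\label{cor:class}
Let $\bc$ be any deterministic policy with $\Pr_{\dem}(a_t\ne\bc(h_t))\le\mathcal E^{\rm class}_t$ for each $t$. Run \texttt{MRE} with $\cM\equiv1$, $p=\epsilon=\min\{1,\sum_t\mathcal E^{\rm class}_t\}>0$, and any $M\ge N/\epsilon+N\log\cG(2M)/\ell$. With probability at least $1-7\delta$,
\[
J(\dem)-J(\out)\lesssim H^{3/2}\sqrt{\frac{\kappa+\log(1/\delta)}{N}\cdot\frac{\sum_t\mathcal E^{\rm class}_t}{H}} .
\]
\end{corollary}

This is the dependence on generalization error that \cite{swamy22} asked for. Under their assumptions $\mathcal E^{\rm class}_t\lesssim\mu L_{\rm Lip}\mathcal E^{\rm par}_t$, because their clone errs only where their oracle vanishes. The bound is therefore never worse than \eqref{eq:old}. It also applies when the parameter is not identifiable, in which case \eqref{eq:old} gives no fast rate.

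We next take the clone to be an empirical risk minimizer.

\begin{corollary}\label{cor:growth}
Let $\bc\in\Pi$ be consistent with $\cD_1$. Take $\cM\equiv1$, $M=N^2$, $D=\log\cG(2N^2)$ and $p=\epsilon=\min\{1,C(D+\log(1/\delta))/N\}$, for a suitable absolute constant $C$. With probability at least $1-8\delta$,
\[
J(\dem)-J(\out)\lesssim\frac HN\sqrt{\big(D+\log(1/\delta)\big)\big(\kappa+\log(1/\delta)\big)} .
\]
Moreover:
\begin{enumerate}
\item[(i)] $D\le\log|\Pi|$.
\item[(ii)] If $\Pi=\prod_t\Pi_t$ and $\Pi_t$ has Natarajan dimension $\mathfrak n_t$, then $D\lesssim\log(2N|\cA|)\sum_t\mathfrak n_t$.
\item[(iii)] If $\Pi$ consists of the policies $\pi_t(s)=\argmax_a\ip{\theta_t}{\phi_t(s,a)}$ with $\theta_t\in\mathbb R^d$ and ties broken in a fixed order, then $D\lesssim dH\log(2N|\cA|)$.
\end{enumerate}
\end{corollary}

Case (i) replaces the factor $\log|\Pi|$ in the bound for cloning by $\sqrt{\kappa\log|\Pi|}$. Case (ii) gives
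\[
\widetilde O\Big(\frac{H^{3/2}}{N}\sqrt{\kappa\cdot\tfrac1H\textstyle\sum_t\mathfrak n_t}\Big).
\]
Swamy et al.\ obtain a bound of this form under their three assumptions and the further hypothesis that parameter error and classification error have the same order.

In their linear setting the features and reward weights lie in Euclidean unit balls, so $\kappa=1$, and case (iii) gives $\widetilde O(\sqrt d\,H^{3/2}/N)$. Their bound is $\widetilde O(\sqrt{c_{\max}/c_{\min}}\,d^{5/4}H^{3/2}/N)$, for feature differences whose density lies between $c_{\min}$ and $c_{\max}$. Our bound hides a factor $\sqrt{\log|\cA|}$ that theirs does not. In their setting it can be moved into the replay budget by applying Corollary~\ref{cor:class} to the compression-based classifier that they use.

\section{Implementing the Algorithm}\label{sec:impl}

Two parts of Algorithm 1 may appear to require knowledge of the environment: the inputs $\epsilon$ and $p$, and the final minimization.

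\textbf{Error Levels.} Both events in \eqref{eq:quality} can be observed on demonstrations. Suppose that an event of probability $q$ occurs $k$ times in $N$ further demonstrations. By Chernoff's bounds, $\bar q=(2k+8\log(1/\delta))/N$ satisfies $q\le\bar q\lesssim q+\log(1/\delta)/N$ with probability at least $1-2\delta$. The algorithm does not use $\eta$.

\textbf{Moment Matching.} The game-playing reduction of Syed and Schapire \cite{syed} applies to our estimate. Call an algorithm a \emph{$\xi$-solver} if, given a reward $\omega\in\Omega$, it returns a policy $\pi$ with $\ip{\omega}{m(\pi)}\ge\ip{\omega}{m(\dem)}-\xi$. Any reinforcement learning algorithm that returns $\xi$-optimal policies qualifies.

\begin{proposition}\label{prop:rl}
Given the estimate $\widehat m$ of Algorithm 1, $k$ calls to a $\xi$-solver and $k$ further episodes yield a mixture policy $\bar\pi$ such that, with probability at least $1-3\delta$,
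\[
J(\dem)-J(\bar\pi)\le H\Big(2\|\widehat m-m(\dem)\|+\xi+O\big(\sqrt{\ell/k}\big)\Big).
\]
\end{proposition}

\section{Discussion and open problems}

A learner does not have to locate the errors of its clone in order to benefit from replays. A multiaccurate predictor removes their average effect, and the resulting estimator is minimax optimal in the numbers of demonstrations and episodes.

\paragraph{The cost of matching.} Theorem~\ref{thm:minimax} concerns the estimation of expert moments. It does not count the episodes used by the solver for \eqref{eq:mm}. That cost depends on how hard the environment is to explore, and it need not be polynomial.

\paragraph{Computation.} Algorithm 1 keeps a weight for every member of $\Pi_0$, which may be exponentially large. Our results are statistical, and we report no experiments. It is open whether the same guarantee can be reached with polynomially many calls to per-step classification oracles.

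\paragraph{Stochastic experts.} Theorem~\ref{thm:main} treats the randomness of the expert as misspecification. We do not know the trade-off between demonstrations and episodes for a realizable class of stochastic policies.

\appendix
\section{Proofs}\label{app}

\subsection{Notation and tools}

We write $\E_{i-1}$ for expectation given the past before round $i$. To \emph{couple} two policies is to give them the same initial state, and the same next state for as long as their actions have agreed. We use the following classical result.

\begin{lemma}[$\varepsilon$-net theorem \cite{blumer}]\label{lem:net}
Suppose that a family of events picks out at most $G$ subsets of any $2n$ points. With probability at least $1-\delta$, every event in the family that contains none of $n$ i.i.d.\ samples has probability $\lesssim\log(2G/\delta)/n$.
\end{lemma}

The next inequality drives both the concentration bound and the analysis of the predictor.

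\begin{lemma}\label{lem:step}
If $|y|\le1/2$, then $\exp(\psi(x+y)-\frac32|y|^2)\le e^{\psi(x)}\big(1+\ip{\nabla\psi(x)}{y}\big)$.
\end{lemma}
\begin{proof}
Let $z=\ip{\nabla\psi(x)}{y}$, so that $|z|\le|y|\le1/2$. By Definition~\ref{def:kappa},
\[
\psi(x+y)-\tfrac32|y|^2\le\psi(x)+z-z^2\le\psi(x)+\log(1+z).\qedhere
\]
\end{proof}

The following Bernstein-type bound is proved by the smooth-potential method of \cite{pinelis}.

\begin{lemma}\label{lem:conc}
Let $(X_i,B_i)_{i\le n}$ be adapted, with $B_i\in\{0,1\}$, $|X_i|\le2B_i$ and $\E_{i-1}B_i\le q\le1$. With probability at least $1-2\delta$,
\[
\sum_iB_i\le2nq+\ell\qquad\text{and}\qquad\Big\|\sum_i(X_i-\E_{i-1}X_i)\Big\|\le13\sqrt{\ell(nq+\ell)} .
\]
\end{lemma}
\begin{proof}
We have $\E\exp(\sum_iB_i)\le e^{(e-1)nq}$, so by Markov's inequality the first bound fails with probability at most $\delta$.

Let $Z_i=X_i-\E_{i-1}X_i$. Then $|Z_i|\le2B_i+2q\le4$ and $|Z_i|^2\le8B_i+8q$. Fix $0<\theta\le1/8$. By Lemma~\ref{lem:step},
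\[
\exp\Big(\psi\Big(\theta\sum_{j\le i}Z_j\Big)-\frac32\theta^2\sum_{j\le i}|Z_j|^2\Big)
\]
is a supermartingale with initial value at most $e^\kappa$. Its final value is at most $e^\ell$ with probability at least $1-\delta$. On both events,
\[
\Big\|\sum_iZ_i\Big\|\le\frac\ell\theta+12\theta(3nq+\ell).
\]
Take $\theta=\frac18\sqrt{\ell/(nq+\ell)}$.
\end{proof}

When $|X_i|\le1$, we may take $q=1$ and combine the lemma with the trivial bound $2$. This gives
\begin{equation}\label{eq:mean}
\Big\|\frac1n\sum_i(X_i-\E_{i-1}X_i)\Big\|\lesssim\sqrt{\ell/n}\qquad\text{with probability at least }1-2\delta .
\end{equation}

\subsection{Lower bound for membership oracles (Theorem~\ref{thm:re})}

\textbf{MDP.} Let $h=H/2$ and $K=2N$. The states are $[K]$ and two absorbing states $\mathsf g$ and $\mathsf b$. The initial state is uniform on $[K]$. At a state in $[K]$, action $1$ leads to $\mathsf b$. Action $0$ leads to a uniform state in $[K]$ if $t<h$, and to a uniform state in $\{\mathsf g,\mathsf b\}$ if $t=h$. The reward is $\one\{s=\mathsf g\}$.

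\textbf{Policies.} At each step $t\le h$, a policy in $\Pi$ plays $1$ on at most one state of $[K]$. Everywhere else it plays $0$. To see that these policies are linear, take $\phi(s,0)=0$ and
\[
\phi(s,1)=\tfrac1{\sqrt2}\big(\cos\tfrac{2\pi s}K,\sin\tfrac{2\pi s}K,1\big)\ \ (s\in[K]),\qquad
\phi(\mathsf g,1)=\phi(\mathsf b,1)=(0,0,1).
\]
The parameter $(\cos\frac{2\pi k}K,\sin\frac{2\pi k}K,-\cos\frac\pi K)$ plays $1$ exactly at $k$, and $(0,0,-1)$ never plays $1$.

The expert plays $1$ at states $k_1,\dots,k_h$, which we draw independently and uniformly. It suffices to bound the mean squared error on average over this prior. The clone plays $1$ exactly where $\cD_1$ shows action $1$. Let $\mathcal U$ be the set of steps $t\le h$ at which $\cD_1$ shows no action $1$.

\textbf{Bias and variance.} Let $G$ be the event that a trajectory reaches $\mathsf g$. Define
\[
w=\frac1h\sum_{t=h+1}^{H}\ \prod_{t'=h+1}^t\cM(\mathsf g,t'),\qquad Z=\one_G\,w\prod_{t\le h}\cM(s_t,t).
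\]
Then $\widehat E^{\mathtt{RE}}(r)=\frac12\E_{\bc}Z+\frac12\E_{\cD_2}[\one_G-Z]$ and $J(\dem)/H=\frac12\Pr_{\dem}(G)$. Put
\[
\mu_t=\frac1K\sum_{s\in[K]}\cM(s,t)\one\{\bc_t(s)=0\},\qquad
x_t=\frac{\cM(k_t,t)}{K}\one\{t\in\mathcal U\},\qquad A=w\prod_{t\le h}\mu_t .
\]
We have $\E_{\bc}Z=A/2$ and $\E_{\dem}Z=\frac w2\prod_t(\mu_t-x_t)\le\frac A2e^{-\sum_tx_t}$. Also $\sum_tx_t\le h/K\le1/4$. Hence, given the expert, $\cD_1$ and $\cM$, the estimate has bias at least $\frac A8\sum_tx_t$. Its variance is $\mathrm{Var}_{\dem}(\one_G-Z)/(4N)$.

Now condition only on $\cD_1$ and $\cM$, which determine $A$ and $\mathcal U$.

\emph{Case $A\le1/4$.} Since $\Pr_{\dem}(G)=\frac12(1-1/K)^h\ge1/4$, the mean of $\one_G-Z$ is at least $1/8$. This variable vanishes with probability at least $1/2$. By the Cauchy--Schwarz inequality, its variance is therefore at least its squared mean. The mean squared error is at least $1/(256N)$.

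\emph{Case $A>1/4$.} Here $\sum_t(1-\mu_t)\le\log4$. For $t\in\mathcal U$, the posterior of $k_t$ is uniform on the states not visited at step $t$, and there are at least $K/2$ of these. The posterior mean of $1-\cM(k_t,t)$ is thus at most $2(1-\mu_t)$. Summing over $\mathcal U$ shows that the posterior mean of the bias is at least $(|\mathcal U|-3)/(32K)$.

Each step lies in $\mathcal U$ with probability at least $1-N/K=1/2$, so $|\mathcal U|\ge h/4$ with probability at least $1/3$. On that event $|\mathcal U|-3\ge h/8$, because $h\ge24$. By Jensen's inequality, the two cases give a mean squared error $\gtrsim\min\{1/N,H^2/N^2\}$. Multiplying by $H^2$ proves the theorem.\qed

\subsection{Imitation gap of \texttt{MRE} (Theorem~\ref{thm:main})}

We treat $\bc$ and $\cM$ as fixed. For a predictor $v$, the bias of the estimator is
\[
b(v)=\E_{\bc}Y+\E_{\dem}C_v-m(\dem).
\]
We first express this bias through replays. We then bound it on the sampled replays, and finally in the population.

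\begin{lemma}\label{lem:bias}
For every predictor $v$,
\[
\|b(v)\|\le2\epsilon\qquad\text{and}\qquad\|b(v)\|\le\|\E_{\bc}R_{\pi^\circ,v}\|+2\eta .
\]
Moreover, $\Pr_{\bc}(T_{\pi^\circ}<\infty)\le\epsilon+\eta$.
\end{lemma}
\begin{proof}
Let $W_v=\Phi-C_v=\Phi\one\{\text{clean}\}+v(h_T)\one\{T<\infty\}$. Then $|W_v|\le1$ and $b(v)=\E_{\bc}Y-\E_{\dem}W_v$.

Couple a trajectory $\tau$ of $\bc$ with a trajectory $\tau'$ of an arbitrary policy $\pi$. There are three cases.
\begin{itemize}
\item If $\tau'$ is clean, then $\tau=\tau'$ and $Y(\tau)=W_v(\tau')=\Phi(\tau)$.
\item If $T(\tau')=\infty$ and $U(\tau')=t<\infty$, the trajectories share $h_t$. So $U(\tau)=t$ and $Y(\tau)=W_v(\tau')=0$.
\item If $T(\tau')=t<\infty$, the trajectories share $h_t$. So $Y(\tau)-W_v(\tau')=Y(\tau)-v(h_t)$.
\end{itemize}
For $\pi=\dem$, the third case has probability at most $\epsilon$. This gives the first bound.

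For deterministic $\pi$, we have $T_\pi(\tau)=T(\tau')$ in all three cases. Therefore
\[
\E_{\bc}Y-\E_\pi W_v=\E_{\bc}R_{\pi,v},\qquad\Pr\nolimits_{\bc}(T_\pi<\infty)=\Pr\nolimits_\pi(T<\infty).
\]
Coupling $\dem$ with $\pi^\circ$ shows that their trajectory laws are within $\eta$ in total variation. The other two claims follow by taking $\pi=\pi^\circ$.
\end{proof}

\begin{lemma}\label{lem:online}
For every sequence of rollouts, the final values in step 3 satisfy
\[
\|S_\pi\|\le\frac{D+\kappa}{\lambda}+6\lambda n_\pi\qquad\text{for all }\pi\in\Pi_0 .
\]
\end{lemma}
\begin{proof}
Consider round $j$. Let $w_\pi$ and $S_\pi$ be the values before the update, and let $w'_\pi$ be the weight after it. The vector $y=\lambda R_{\pi,v_j}(\tau_j)$ satisfies $|y|\le2\lambda\le1/2$ and $\frac32|y|^2\le6\lambda^2\one\{T_\pi(\tau_j)<\infty\}$. By Lemma~\ref{lem:step},
\[
w'_\pi\le w_\pi+\lambda w_\pi\ip{\nabla\psi(\lambda S_\pi)}{R_{\pi,v_j}(\tau_j)} .
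\]
Sum over $\pi$, and group the policies by their departure time on $\tau_j$. With $h_t$ the histories of $\tau_j$,
\[
\sum_\pi w'_\pi\le\sum_\pi w_\pi+\lambda\sum_{t=1}^H\ip{g_j(h_t)}{Y(\tau_j)-v_j(h_t)} .
\]
Every inner product on the right is nonpositive, because $|Y|\le1$ and $v_j(h_t)$ is a maximizer over the unit ball. So the total weight never increases.

The initial total weight is at most $|\Pi_0|e^\kappa\le e^{D+\kappa}$. At the end, therefore, $\psi(\lambda S_\pi)-6\lambda^2n_\pi\le D+\kappa$ for every $\pi\in\Pi_0$. Now use $\psi(x)\ge\|x\|$.
\end{proof}

\begin{lemma}\label{lem:pop}
Let $B=D+\ell$. Suppose that $\eta\le\epsilon$ and $\epsilon M\ge B$. With probability at least $1-3\delta$,
\[
\|\E_{\bc}R_{\pi^\circ,\bar v}\|\lesssim\sqrt{\epsilon B/M}.
\]
\end{lemma}
\begin{proof}
Let $\tilde\pi\in\Pi_0$ have the same departure times as $\pi^\circ$ on the rollouts of step 2. The events $\{T_\pi\ne T_{\pi^\circ}\}$, for $\pi\in\Pi$, pick out at most $e^D$ subsets of any $2M$ trajectories. By Lemma~\ref{lem:net}, with probability at least $1-\delta$,
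\[
\beta:=\Pr\nolimits_{\bc}(T_{\tilde\pi}\ne T_{\pi^\circ})\lesssim B/M\le\sqrt{\epsilon B/M}\le\epsilon .
\]
Condition on an outcome of step 2 for which this holds. By Lemma~\ref{lem:bias},
\[
q:=\Pr\nolimits_{\bc}(T_{\tilde\pi}<\infty)\le2\epsilon+\beta\lesssim\epsilon .
\]

Apply Lemma~\ref{lem:conc} to $X_j=R_{\tilde\pi,v_j}(\tau_j)$ and $B_j=\one\{T_{\tilde\pi}(\tau_j)<\infty\}$. The function $v_j$ is determined before $\tau_j$ is drawn, and $R_{\tilde\pi,v}$ is affine in $v$. Hence $\sum_j\E_{j-1}X_j=M\,\E_{\bc}R_{\tilde\pi,\bar v}$. Since $\ell\le\epsilon M$, with probability at least $1-2\delta$,
\[
n_{\tilde\pi}\lesssim\epsilon M,\qquad\|S_{\tilde\pi}-M\,\E_{\bc}R_{\tilde\pi,\bar v}\|\lesssim\sqrt{\ell\epsilon M}.
\]
In the present regime $\lambda=\frac14\sqrt{B/(\epsilon M)}$, so Lemma~\ref{lem:online} gives $\|S_{\tilde\pi}\|\lesssim\sqrt{B\epsilon M}$. It follows that $\|\E_{\bc}R_{\tilde\pi,\bar v}\|\lesssim\sqrt{\epsilon B/M}$.

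Finally, $R_{\tilde\pi,\bar v}$ and $R_{\pi^\circ,\bar v}$ agree whenever $T_{\tilde\pi}=T_{\pi^\circ}$. Their means thus differ by at most $4\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The expert is feasible in the final minimization, so
\[
J(\dem)-J(\out)\le H\|m(\dem)-m(\out)\|\le2H\|\widehat m-m(\dem)\| .
\]

Suppose first that $pN<\ell$. Under the coupling, a clean expert trajectory equals the trajectory of the clone. Hence $\|m(\bc)-m(\dem)\|\le2p\le2\sqrt{p\ell/N}$, and \eqref{eq:mean} completes this case.

Now suppose that $pN\ge\ell$. Write
\[
\widehat m-m(\dem)=\Big(\frac1M\sum_jY(\tau_j)-\E_{\bc}Y\Big)+\Big(\frac1N\sum_{\tau\in\cD_2}C_{\bar v}(\tau)-\E_{\dem}C_{\bar v}\Big)+b(\bar v).
\]
By \eqref{eq:mean}, the first term is $\lesssim\sqrt{\ell/M}$ in $\|\cdot\|$, with probability at least $1-2\delta$.

The predictor $\bar v$ is independent of $\cD_2$, and $|C_{\bar v}|\le2\cdot\one\{\text{not clean}\}$. By Lemma~\ref{lem:conc} with $q=p$, the second term is $\lesssim\sqrt{p\ell/N}$, with probability at least $1-2\delta$.

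For the third term, we claim that with probability at least $1-3\delta$,
\[
\|b(\bar v)\|\lesssim\min\big\{\epsilon,\ \sqrt{\epsilon(D+\ell)/M}+\eta\big\}.
\]
If $\eta>\epsilon$ or $\epsilon M<D+\ell$, the minimum equals $\epsilon$ and Lemma~\ref{lem:bias} gives the claim. Otherwise the claim follows from Lemmas~\ref{lem:bias} and~\ref{lem:pop}. Since $\sqrt{\epsilon\ell/M}\le\sqrt{\ell/M}$, the three bounds add up to \eqref{eq:main}.
\end{proof}

\subsection{The minimax upper bound (Theorem~\ref{thm:minimax})}

Here $\kappa\lesssim L$, so by \eqref{eq:mean} the sample mean has error $\lesssim\sqrt{L/N}$. For the second bound, put $u=DN/(LM)$. Then $\Lambda=\log(e+u)$ and
\begin{equation}\label{eq:u}
\frac{D}{\sqrt{NM\Lambda}}=\frac{\sqrt{DL}}{N}\sqrt{\frac u\Lambda}.
\end{equation}
We build the clone and the oracle from the votes of the halving algorithm.

Let $\tau^1,\dots,\tau^n$ be the first $n=\lfloor N/2\rfloor$ demonstrations. Let $V_i$ be the set of policies in $\Pi$ that are consistent with $\tau^1,\dots,\tau^{i-1}$. Let $q_i(\tau)$ be the fraction of $V_i$ that is consistent with $\tau$. Since $\dem\in V_{n+1}$,
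\[
\sum_{i=1}^n\log\frac1{q_i(\tau^i)}=\log\frac{|\Pi|}{|V_{n+1}|}\le D .
\]
Draw $i$ uniformly from $[n]$. The demonstration $\tau^i$ is independent of $V_i$. By Markov's inequality, with probability at least $9/10$,
\begin{equation}\label{eq:logloss}
\E_{\tau\sim\dem}\log(1/q_i(\tau))\le10D/n .
\end{equation}

We have $q_i(\tau)=\prod_tq_i(a_t\mid h_t)$. Here $q_i(a\mid h_t)$ is the fraction that plays $a$ among the members of $V_i$ consistent with the earlier actions in $h_t$. If there are no such members, let it be uniform.

Set $\alpha=1/(2+\sqrt u)$. Let $\bc(h_t)$ maximize $q_i(\cdot\mid h_t)$, and let $\cM(h_t)=1$ exactly when this maximum is at least $1-\alpha$. If $T<\infty$, then $q_i(\tau)\le\alpha$. If $\tau$ is not clean, then $q_i(\tau)\le1-\alpha\le e^{-\alpha}$. So \eqref{eq:logloss} and Markov's inequality give \eqref{eq:quality} with
\[
\epsilon=\min\Big\{1,\frac{10D}{n\log(1/\alpha)}\Big\},\qquad p=\min\Big\{1,\frac{10D}{n\alpha}\Big\}.
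\]

Apply Theorem~\ref{thm:main} with $n$ further demonstrations, $\lfloor M/2\rfloor$ in place of $M$, $\eta=0$ and $\delta=1/50$. With probability at least $1-0.1-0.14>3/4$, the error is
\[
\lesssim\frac{\sqrt{DL}}{N\sqrt\alpha}+\sqrt{\frac LM}+\frac{D}{\sqrt{NM\log(1/\alpha)}} .
\]
We have $\log(1/\alpha)\ge\Lambda/2$ and $1/\alpha\lesssim1+u/\Lambda$. Together with \eqref{eq:u}, these give the stated bound.\qed

\subsection{The minimax lower bound (Theorem~\ref{thm:minimax})}

We use Le Cam's method with the second-moment calculation of \cite{ingster}. Suppose that a set of null instances has expert moments equal to $0$, and that a set of alternatives has expert moments of $\ell_\infty$ norm at least $\rho$. If the two uniform mixtures of data laws are at total variation distance less than $1/2$, then the risk is at least $\rho/2$. To bound this distance, we compare each mixture with a reference law $Q$. If $Z_\theta=dP_\theta/dQ$, and $\theta,\theta'$ are independent and uniform, then
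\[
4\,\mathsf{TV}(\E_\theta P_\theta,Q)^2\le\chi^2:=\E_{\theta,\theta'}\E_Q[Z_\theta Z_{\theta'}]-1 .
\]

Let $K=\lfloor e^{D/3}\rfloor$, $F=\lfloor e^{L/3}\rfloor$ and $c=10^{-3}$. We write $o(1)$ for quantities that tend to $0$ as $C_0\to\infty$, uniformly in the other parameters. Each construction has horizon $2$ and a single decision, made at $s_1$. The state $s_2$ lies in $\{-1,0,1\}^F$, and $\cF$ consists of its $F$ coordinates. At the special initial state $\bot$, all policies in $\Pi$ play the same action, and every action leads to $s_2=0$.

\textbf{The term $\sqrt{L/M}$.} There is one initial state and one action, and $s_2$ is a vector of independent signs. Under the null, which we take as $Q$, all signs are fair. Under alternative $j\in[F]$, coordinate $j$ has mean $\gamma=\sqrt{cL/M}$. Then
\[
\chi^2\le(1+\gamma^2)^{N+M}/F\le e^{2cL}/F=o(1),
\]
so the risk is at least $\gamma/2$.

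\textbf{The term $\sqrt{DL}/N$.} Here the MDP is the same in all instances, so episodes carry no information. Let $p=cD/N$ and $\gamma=\sqrt{L/D}$. With probability $1-p$ the initial state is $\bot$. Otherwise it is a pair $(y,x)$, where $y$ is uniform on $\{\pm1\}^F$. Given $y$, the entries $x_{k,j}$, for $k\in[K]$ and $0\le j\le F$, are independent signs. Their means are $\gamma y_j$ for $j\ge1$ and $0$ for $j=0$.

The action $a\in\{\pm1\}$ leads to $s_2=ay$. Policy $\pi_{k,j}$ plays $x_{k,j}$, and there are $K(F+1)\le e^D$ such policies. The moment vector of $\pi_{k,j}$ is $0$ if $j=0$ (the nulls) and $p\gamma e_j$ if $j\ge1$ (the alternatives).

Under $Q$, the action away from $\bot$ is an independent fair sign. The likelihood ratio of one demonstration is $1+ax_{k,j}$ away from $\bot$, and $1$ at $\bot$. The inner product of two such ratios is $1+p\,\E[x_{k,j}x_{k',j'}]$. This equals $1+p$ if $(k,j)=(k',j')$, equals $1+p\gamma^2$ if $j=j'\ge1$ and $k\ne k'$, and equals $1$ otherwise. For both mixtures,
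\[
\chi^2\le e^{Np}/K+e^{Np\gamma^2}/F=e^{cD}/K+e^{cL}/F=o(1).
\]
The risk is at least $p\gamma/2=c\sqrt{DL}/(2N)$.

\textbf{The term $D/\sqrt{NM\Lambda}$.} By \eqref{eq:u}, we may assume that $u\ge1$. Define
\[
\epsilon=\frac{cD}{N\Lambda},\qquad p=\min\{1,(1+u)\epsilon\},\qquad\beta=\frac\epsilon p,\qquad
\Delta^2=c\min\Big\{\frac LN,\frac{\epsilon D}{M}\Big\},\qquad\gamma=\frac\Delta\epsilon .
\]
Then $\beta=\max\{\epsilon,1/(1+u)\}\le1/2$ and $\log(1/\beta)\le\Lambda$. Since $u\le N$, we have $\gamma^2\le N\Lambda/M\le1$. Also,
\begin{equation}\label{eq:params}
M\epsilon\gamma^2\le cD,\qquad Np\gamma^2\beta^2=\frac{N\Delta^2}{p}=\frac{cL\min\{1,u\epsilon\}}{p}\le cL .
\end{equation}

\emph{Instances.} With probability $1-p$ the initial state is $\bot$. Otherwise it is a vector $x\in\{0,1\}^K$ of independent Bernoulli$(\beta)$ entries. The class $\Pi$ consists of the policies $\pi_k$ that play $x_k$. Action $1$ leads to $s_2=0$, and action $0$ leads to a vector $y$ of $F$ independent signs.

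In instance $(k,j)$ the expert is $\pi_k$. For $j=0$ all signs are fair, and the expert's moments vanish. For $j\ge1$,
\[
\E[y_j\mid x]=\gamma(\beta-x_k),
\]
and the other signs are fair. The expert's moment vector is then $p(1-\beta)\gamma\beta\,e_j$, which has norm at least $\Delta/2$. Note that $y_j$ has mean zero when averaged over $x$. Episodes reveal the perturbation only through its correlation with the unknown coordinate $x_k$.

\emph{Episodes.} Give the estimator $M$ independent episodes in which action $0$ is played. Since the outcome of action $1$ is known, these let it simulate any adaptive strategy. Under $Q$ all signs are fair. For $j\ge1$, the likelihood ratio of an episode away from $\bot$ is $1+\gamma(\beta-x_k)y_j$. Two such ratios have inner product
\[
1+p\gamma^2\beta(1-\beta)\one\{(k,j)=(k',j')\}.
\]
By \eqref{eq:params}, the product over the $M$ episodes is at most $e^{cD}$ if $(k,j)=(k',j')$, and it is $1$ otherwise.

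\emph{Demonstrations.} The \emph{type} of a demonstration is $\bot$ if $s_1=\bot$, and is its action otherwise. In every instance the types $\bot,0,1$ have probabilities $1-p$, $p(1-\beta)$ and $\epsilon$. We may therefore condition on the sequence of types. Let $n_0$ and $n_1$ count the types $0$ and $1$.

Under $Q$, given the types, each $x$ has independent Bernoulli$(\beta)$ entries, and each $y$ is uniform and independent of $x$. The likelihood ratio of a demonstration is
\[
\frac{x_k}{\beta}\ \text{ for type }1,\qquad\frac{1-x_k}{1-\beta}\,(1+\gamma\beta y_j)\ \text{ for type }0,
\]
with the last factor omitted when $j=0$. The inner product over all demonstrations is thus at most $\exp(I\one\{k=k'\}+I'\one\{j=j'\ge1\})$, where
\[
I=n_1\log\frac1\beta+n_0\log\frac1{1-\beta},\qquad I'=n_0\gamma^2\beta^2 .
\]
Combining episodes and demonstrations, both conditional mixtures satisfy
\begin{equation}\label{eq:chi}
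\chi^2\le\frac{e^{I'}}{F}+\frac{e^{I+I'+M\epsilon\gamma^2}}{K}.
\end{equation}

Since $(1-\beta)\log\frac1{1-\beta}\le\beta$, we have $\E I\le N\epsilon(\Lambda+1)\le2cD$. By \eqref{eq:params}, $\E I'\le cL$. So with probability at least $0.97$, both $I\le D/10$ and $I'\le L/10$. On that event the right side of \eqref{eq:chi} is $o(1)$. The two mixtures are therefore within $0.03+o(1)$ in total variation, and the risk is at least
\[
\frac\Delta4\gtrsim\min\Big\{\sqrt{\frac LN},\frac{D}{\sqrt{NM\Lambda}}\Big\}.
\]
The largest of the three lower bounds is at least a constant times the expression in the theorem.

\textbf{Misspecification.} Use the last construction with $p=1$, $\beta=\epsilon=\eta$, $\Delta^2=c\min\{L/N,\eta^2\}$ and $\gamma=\Delta/\eta$. Let $\Pi$ contain only the policy that always plays $0$. It is $\eta$-misspecified for every expert $\pi_k$, and $K$ is now unconstrained. For every sequence of types, $I'\le N\Delta^2\le cL$ and $I\le N\log(1/\eta)$. The first term of \eqref{eq:chi} is $o(1)$, and the second tends to $0$ as $K\to\infty$. The risk is at least $\Delta/4$.\qed

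\subsection{Bounds with function approximation (Corollaries~\ref{cor:class} and~\ref{cor:growth})}

When $\cM\equiv1$, both events in \eqref{eq:quality} equal $\{\exists t:a_t\ne\bc(h_t)\}$.

In Corollary~\ref{cor:class}, a union bound over $t$ gives \eqref{eq:quality}. The condition on $M$ makes both $\sqrt{\ell/M}$ and $\sqrt{\epsilon D/M}$ at most $\sqrt{\epsilon\ell/N}$. The claim follows from Theorem~\ref{thm:main}.

In Corollary~\ref{cor:growth}, apply Lemma~\ref{lem:net} to $\cD_1$ and the events $\{\exists t:a_t\ne\pi(h_t)\}$ for $\pi\in\Pi$. Since $\cG(2N)\le e^D$, this gives \eqref{eq:quality} with probability at least $1-\delta$. With $M=N^2$, the last two terms of \eqref{eq:main} sum to at most $(\sqrt\ell+\sqrt D)/N$. The bound on the gap follows.

Item (i) is immediate. Item (ii) follows from Natarajan's lemma \cite[Lemma 29.4]{ssbd}: a class of Natarajan dimension $\mathfrak n$ has at most $(n|\cA|^2)^{\mathfrak n}$ restrictions to $n$ points. For (iii), the actions on $n$ states are determined by the signs, in $\{-,0,+\}$, of at most $k=n|\cA|^2$ linear forms in $\theta_t$. An arrangement of $k$ hyperplanes in $\mathbb R^d$ has at most $\sum_{i\le d}2^i\binom ki\le(2k+1)^d$ faces. Multiplying over the $H$ steps gives the claim.\qed

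\subsection{Matching with a reinforcement learning solver (Proposition~\ref{prop:rl})}

Let $\rho=\|\widehat m-m(\dem)\|$, $\theta=\sqrt{\kappa/k}$ and $S_0=0$. In round $i=1,\dots,k$, call the solver on $\omega_i=\nabla\psi(\theta S_{i-1})\in\Omega$ to get a policy $\pi_i$. Draw one trajectory $\tau_i$ of $\pi_i$, and set $S_i=S_{i-1}+\widehat m-\Phi(\tau_i)$. Let $\bar\pi$ pick one of $\pi_1,\dots,\pi_k$ uniformly at the start of the episode.

Since $|\widehat m|\le3$, each increment has norm at most $4$. By Definition~\ref{def:kappa},
\[
\theta\|S_k\|\le\psi(\theta S_k)\le\kappa+\theta\sum_i\ip{\omega_i}{\widehat m-\Phi(\tau_i)}+8\theta^2k .
\]
The solver guarantees $\ip{\omega_i}{\widehat m-m(\pi_i)}\le\rho+\xi$. By Azuma's inequality, $\sum_i\ip{\omega_i}{m(\pi_i)-\Phi(\tau_i)}\lesssim\sqrt{k\ell}$ with probability at least $1-\delta$. Hence
\[
\Big\|\widehat m-\frac1k\sum_i\Phi(\tau_i)\Big\|\le\rho+\xi+O\big(\sqrt{\ell/k}\big).
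\]
By \eqref{eq:mean}, $\|\frac1k\sum_i\Phi(\tau_i)-m(\bar\pi)\|\lesssim\sqrt{\ell/k}$ with probability at least $1-2\delta$. The triangle inequality gives $\|m(\dem)-m(\bar\pi)\|\le2\rho+\xi+O(\sqrt{\ell/k})$. Multiplying by $H$ completes the proof.\qed

\end{document}
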